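# Novelty Detection, Clustering, and the Exact Capacity of Short-Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to tell whether a noisy input has been seen before. A detector stores $k$ binary patterns. It must accept queries within Hamming distance $r$ of some pattern and reject queries at distance at least $cr$ from all of them. For every $c>1$ and slowly vanishing error, the optimal memory is
$$\left(\frac{2c-1}{(c-1)^2}+o(1)\right)k\log_2 k\quad\text{bits.}$$
The same memory suffices to name the cluster of the query, and to maintain a sliding window over a stream. To first order, novelty detection is therefore as expensive as clustering. In particular, a spiking network for this task needs $\Omega(k\log k)$ neurons, even with constant two-sided error. For exponentially many random patterns, we find the exact number of bits per pattern at every noise level.

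The main technical contribution is the lower bound, which must handle detectors that superimpose their patterns and output a single bit. It rests on a structure theorem: a suitably smoothed distribution on $\{0,1\}^n$ with dual total correlation $D$ puts noticeable mass on a small set that can be described in about $2^{D}$ bits.

**Keywords and phrases:** novelty detection, spiking neural networks, distance-sensitive Bloom filters, clustering, dual total correlation, space lower bounds

## 1 Introduction

We study systems that observe high-dimensional patterns and must later decide whether an input is a perturbed copy of one of them. Hitron, Lynch, Musco and Parter [14] approach this *novelty detection* problem through *clustering*. Their spiking network gives each recent pattern its own representative neuron and memory module. They contrast this design with the olfactory circuit of the fruit fly, which appears to superimpose all patterns in a single Bloom filter [10].

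There are reasons to expect superposition to be cheaper. A Bloom filter recognizes exact copies with $O(1)$ bits per pattern [8]. Hebbian familiarity networks recognize random patterns of sufficiently large dimension with $O(1)$ synapses per pattern [9]. Moreover, the usual lower bounds for identifying a pattern use the fact that the answer carries $\log k$ bits. They do not apply to a yes-or-no answer.

We show that superposition gives no first-order saving, either in the worst case or for exponentially many random patterns. In both settings, an optimal detector stores an unordered set with one codeword per pattern.

### 1.1 Our Results

Logarithms are to base 2, and $h$ is the binary entropy function. An *$\alpha$-noisy copy* of $x\in\{0,1\}^n$ flips each bit independently with probability $(1-\alpha)/2$.

▶ **Definition 1** (Novelty Detector). *An $s$-bit detector has an encoder, which maps at most $k$ patterns in $\{0,1\}^n$ to a state in $\{0,1\}^s$, and a decoder, which accepts or rejects a query given the state. Both may use a shared random string that is independent of the inputs and is not counted as memory.*

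▶ **Definition 2** (Error). *We consider two input conditions.*

- *The detector has* worst-case error $\delta$ for $(r,c)$ *if, for every set of patterns, each query within distance $r$ of some pattern is accepted with probability at least $1-\delta$, and each query at distance at least $cr$ from all patterns is rejected with probability at least $1-\delta$.*
- *It has* error $\delta$ on $\alpha$-noisy random patterns *if, for $k$ independent uniform patterns, an $\alpha$-noisy copy of a randomly chosen pattern is accepted with probability at least $1-\delta$, and an independent uniform query is rejected with probability at least $1-\delta$.*

Let $\rho(c)=(2c-1)/(c-1)^2$.

▶ **Theorem 3** (Worst-Case Patterns). *Fix $c>1$ and $\varepsilon>0$, and let $k$ be sufficiently large.*

1. *For some $n=O(\log k)$ and $r$, every detector with worst-case error $\delta$ for $(r,c)$ uses at least $(1-2\delta-\varepsilon)\rho(c)\,k\log k$ bits.*
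2. *For all $n$ and $r>0$, some detector with at most $(\rho(c)+\varepsilon)k\log k$ bits has worst-case error $k^{-\Omega(1)}$ for $(r,c)$.*

The formula in the abstract therefore holds whenever $\delta\to0$ and $\delta\ge k^{-o(1)}$. For constant $\delta$, the two bounds differ by the factor $1-2\delta$.

Part 1 follows from a capacity theorem for random patterns. Put $\Phi(m)=1-h\big(\frac{1-m}{2}\big)$, and define $\Lambda_\alpha$ on $[0,\Phi(\alpha)]$ by
$$\Lambda_\alpha(\Phi(\alpha m))=\Phi(m)-\Phi(\alpha m),\qquad 0\le m\le1 .$$

▶ **Theorem 4** (Random Patterns). *Fix $0<\alpha<1$ and $0<\kappa<\Phi(\alpha)$, and let $k=2^{\kappa n+o(n)}$. Every detector with error $\delta$ on $\alpha$-noisy random patterns uses at least $(1-2\delta-o(1))\Lambda_\alpha(\kappa)\,kn$ bits. Error $o(1)$ is achievable with $(1+o(1))\Lambda_\alpha(\kappa)\,kn$ bits.*

**Clustering and Forgetting.** These bounds have three consequences for the setting of [14].

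▶ **Corollary 5.** *Fix $c>1$ and $\varepsilon>0$, and let $k$ be sufficiently large.*

1. (Clustering) *The detector of Theorem 3(2) also assigns each pattern a name in $[k]$. Suppose a query is within distance $r$ of a pattern $x$ and at distance at least $cr$ from all others. With probability $1-k^{-\Omega(1)}$, the decoder returns the name of $x$, and no other pattern has this name.*
2. (Short-term memory) *On a stream fixed in advance, keeping $(\rho(c)+\varepsilon)k\log k$ bits between arrivals suffices to accept queries within distance $r$ of one of the last $k$ patterns, and to reject queries at distance at least $cr$ from the last $(1+o(1))k$ patterns. The error per query is $k^{-\Omega(1)}$.*
3. (Neurons) *For the $n$ and $r$ of Theorem 3(1), a stochastic spiking network that detects novelty with worst-case error $\delta$ has at least $(1-2\delta-\varepsilon)\rho(c)k\log k$ non-input neurons, whatever its weights and processing time.*

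Our upper bounds concern stored bits only. We do not claim that the detectors are fast, or that they can be implemented with equally few neurons.

**The Main Tool.** Let $\mu$ be the uniform measure on $\{0,1\}^n$. Let $T_\alpha f(x)$ be the mean of $f$ on an $\alpha$-noisy copy of $x$, and let $K(g)$ be the description length of $g$ (see Section 2).

▶ **Theorem 6** (Containers for Noisy Functions). *Fix $0<\alpha<1$, $0<\kappa<\Phi(\alpha)$ and $\varepsilon>0$, and let $n$ be sufficiently large. For every $f:\{0,1\}^n\to[0,1]$ there is $g:\{0,1\}^n\to[0,1]$ with*
$$K(g)\le2^{\kappa n},\qquad \mathbb E_\mu g\le\mathbb E_\mu f+\varepsilon,\qquad \mu\{T_\alpha f>g+\varepsilon\}\le2^{-(\Lambda_\alpha(\kappa)-\varepsilon)n}.$$

Think of $f$ as the acceptance rule in one memory state. A function described by far fewer than $k$ bits cannot favor $k$ random patterns. The patterns must therefore lie in the exceptional set, and placing them there costs about $\Lambda_\alpha(\kappa)n$ bits each.

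The lower bound takes three steps. Section 3 proves the structure theorem, Section 4 derives Theorem 6, and Section 5 counts memory states. Section 6 constructs the matching detectors.

### 1.2 Comparison to Previous Work

#### 1.2.1 Distance-Sensitive Filters

Kirsch and Mitzenmacher [16] introduced distance-sensitive Bloom filters. Goswami, Pagh, Silvestri and Sivertsen [13] proved space lower bounds for filters *without false negatives*, and Biton et al. [7] recently gave such a bound on the sphere. Such a filter must accept the entire ball around each pattern, which brings isoperimetry into play. A stochastic network need not do so. To our knowledge, no lower bound superlinear in $k$ was known for fixed $c$ and constant two-sided error.

#### 1.2.2 Connections to Identification and Near Neighbor Search

Westover and O'Sullivan [20] and Tuncel [19] studied the memory needed to return the *index* of a noisy random pattern. In our setting, Tuncel's tradeoff is $\Phi(m)n$ bits per pattern, where $\Phi(\alpha m)=\kappa$. Theorem 4 says that asking only for familiarity saves the $\log k$ bits per pattern that encode the order, and to first order nothing more. Schemes that aggregate patterns for the one-bit problem have been studied as group membership verification [12].

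Indyk and Wagner [15] gave nearly tight space bounds for Euclidean $(1+\varepsilon)$-approximate nearest neighbor search. Their lower bound concerns returning a neighbor with polynomially small error. The number $\rho(c)$ also occurs in [2], as an exponent: near neighbor search with query time $k^{o(1)}$ is possible in space $k^{1+\rho(c)+o(1)}$. Our upper bound uses the spherical caps and recentering of that line of work [2, 3]. It has to be organized differently, because each pattern can afford only one codeword.

#### 1.2.3 Connections to the Structure of High-Dimensional Distributions

Austin [5] proved that a distribution with dual total correlation $o(n)$ is a low-information mixture of near-product distributions. Eldan, Lehec and Shenfeld [11] relate the log-Sobolev deficit, a Gaussian analogue, to Gaussian mixtures. We need dual total correlation of order $n$ and the exact constant in the exponent. We obtain these by allowing arbitrary short descriptions in place of mixtures of products.

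Several ingredients are borrowed:

- splitting a set into nearly uniform parts [1];
- covering a mixture by sampled components [21];
- the link between large eigenvalues and small non-expanding sets [4];
- the entropy calculation in the Wyner–Ziv converse [23];
- the use of containers in a union bound [6, 18].

## 2 Computational Model and Preliminaries

**Spiking Networks.** In the model of [14], the weights are fixed and may be drawn at random in advance. The firing probabilities in each round depend only on which neurons fired in the previous round. We present the $k$ patterns and then the query on a fixed schedule. The answer may be any function of the activity from the first round of the query onward.

**Entropy.** For a random $X\in\{0,1\}^n$, let $X_{-i}$ omit coordinate $i$. The *erasure entropy* and the *dual total correlation* are
$$\mathcal E(X)=\sum_iH(X_i\mid X_{-i}),\qquad \mathrm{DTC}(X)=H(X)-\mathcal E(X)\ge0 .$$
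We use the same notation for distributions.

The expansion $\Phi(m)=\frac1{\ln2}\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}$ shows that $\Lambda_\alpha$ is increasing and that
$$\Lambda_\alpha(\kappa)\ge(\alpha^{-2}-1)\kappa. \tag{1}$$
Mrs. Gerber's Lemma [22] states that $\Phi(\alpha m)$ is a concave function of $\Phi(m)$. Hence $\Lambda_\alpha$ is convex. It is also jointly continuous in $(\alpha,\kappa)$.

**Description Length.** For a finite set or a rational-valued function on a finite set, $K(\cdot)$ is the length of a shortest self-delimiting program that prints it. At most $2^{t}$ objects have $K\le t$. Running time plays no role.

**Boundaries.** For $E\subseteq\{0,1\}^n$, let $\partial E$ consist of both endpoints of every cube edge leaving $E$. The boundary of $E\cup F$, $E\cap F$ or $E\setminus F$ is contained in $\partial E\cup\partial F$.

In Sections 3–5, $n\to\infty$, and the $O(\cdot)$ and $o(\cdot)$ terms depend only on the fixed constants.

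## 3 Step 1: Short Descriptions from Dual Total Correlation

This step bounds the description length of a distribution in terms of its dual total correlation. We need one stability condition: hiding a few blocks of coordinates should not make the other coordinates much harder to predict.

Partition $[n]$ into blocks $B_1,\dots,B_L$. For $I\subseteq[L]$, let $x[I]$ be the restriction of $x$ to the blocks in $I$, and write $x[j]$ for $x[\{j\}]$.

▶ **Definition 7** (Gap). *The gap of $X$ for this partition is the nonnegative number*
$$\mathrm{gap}(X)=\frac1L\sum_{j\ne j'}\Big(H\big(X[j']\,\big|\,X[[L]\setminus\{j,j'\}]\big)-\sum_{i\in B_{j'}}H(X_i\mid X_{-i})\Big),$$
*where the sum is over ordered pairs.*

▶ **Theorem 8** (Structure). *For every $0<\zeta<1$ there are $\eta>0$ and $L_0$ such that the following holds for all fixed $L\ge L_0$ and $\lambda$, and all large $n$. Let $X\sim\pi$ have full support on $\{0,1\}^n$, and suppose that:*

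- *(a) $\log\pi$ changes by at most $\lambda$ along each cube edge;*
- *(b) $\mathrm{gap}(X)\le\eta n$ for a partition into $L$ blocks of size at most $2n/L$;*
- *(c) $W$ is a set with $\pi(W)\ge1-1/n$.*

*Then some set $C$ satisfies $\pi(C)\ge1/n$, $|C|\le2^{o(n)}|W|$ and $K(C)\le2^{\mathrm{DTC}(X)+3\zeta n}$.*

We describe the conditional distributions of $X$ on larger and larger sets of blocks. Adding a block requires merging several earlier descriptions. Their number is exponential in a mutual information, and these exponents add up to at most $\mathrm{DTC}(X)$. Each merge also loses accuracy. The next lemma restores the accuracy at an *additive* cost in description length.

A *predictor* $q$ on $\{0,1\}^m$ specifies a rational distribution $q_i(\cdot\mid x_{-i})$ on $\{0,1\}$ for every $i$ and $x_{-i}$. These need not come from a joint distribution. The *loss* of $q$ at $x$ is $\sum_i-\log q_i(x_i\mid x_{-i})$.

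▶ **Lemma 9** (Sharpening). *For every $\zeta>0$ there is $0<\gamma<1$ such that the following holds for large $n$ and all $m\le n$. Let $q$ have loss at most $a$ on $\Omega\subseteq\{0,1\}^m$, where $a\ge0$ is an integer. Let $\sigma$ be a distribution on $\{0,1\}^m$.*

1. *For every $0<\xi\le1/4$, we have $\mathcal E(\sigma)\le a+4\xi n+\sigma(\Omega^c)\,n\log(1/\xi)$.*
2. *Suppose $\sigma(\Omega)\ge1-\gamma$ and $\mathcal E(\sigma)\ge a-\gamma n$. Suppose also that all nonzero values of $\sigma$ are at least $2^{-b}$, for an integer $b\le n^2$. Then some set $C$ has $\sigma(C)\ge3/4$, $|C|\le2^{b+2}$ and*
$$K(C)\le K(\Omega,q)+(1+|\Omega|2^{-a})\,2^{\zeta n}.$$

The proof, given in Appendix A, shows that $\sqrt\sigma$ is close to a low-dimensional eigenspace computable from $\Omega$ and $q$.

To prove Theorem 8, take $\gamma$ from Lemma 9 and set
$$\eta_1=\gamma\zeta/20,\qquad\eta=(\eta_1/4)^2,\qquad L_0=20/\gamma .$$
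In the rest of this section, mass and expectation refer to $\pi$.

### 3.1 Passing to a Homogeneous Piece

**Classes.** Let $\iota_I(x)=-\log\Pr[X[I]=x[I]]$. By (a), this function lies in $[0,(\lambda+1)n]$ and changes by at most $\lambda$ along an edge. Cut the real line into intervals of length $w=n/\log n$, with a uniformly random offset. Put two points in the same *class* if, for every $I$, their values of $\iota_I$ lie in the same interval.

There are $\mathrm{polylog}(n)$ classes. A point has a neighbor in another class only if one of its values is within $\lambda$ of an endpoint. We can therefore fix an offset for which these points have total mass $O(\log n/n)$.

For a class $G$, choose $x_0\in G$ and define
$$H_I=\iota_{[L]}(x_0)-\iota_{[L]\setminus I}(x_0),\qquad D_I=H_I-\sum_{j\in I}H_j,\qquad a_{jj'}=H_{\{j,j'\}}-H_j,$$
where $H_j=H_{\{j\}}$. For $x\in G$, put
$$h_j(x)=\sum_{i\in B_j}h\big(\Pr[X_i=1\mid X_{-i}=x_{-i}]\big),\qquad\Gamma(x)=\frac1L\sum_{j\ne j'}\big(a_{jj'}-h_{j'}(x)\big).$$
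All these quantities are $O(n)$ in absolute value.

**Solid Sets.** Call $E\subseteq G$ *solid* if $\pi(E)\ge n^{-1/8}$ and $\pi(\partial E)=O(n^{-1/4})$. If $E$ is solid and $X^E\sim\pi(\cdot\mid E)$, then
$$H(X^E[I])=\iota_I(x_0)+o(n),\qquad\sum_{i\in B_j}H(X^E_i\mid X^E_{-i})=\mathbb E[h_j\mid E]+o(n). \tag{2}$$
For the first identity, $\mathbb E[\iota_I\mid E]-H(X^E[I])$ is a relative entropy between $0$ and $\log(1/\pi(E))$. For the second, the single-coordinate conditional laws of $X^E$ and $X$ agree at every point of $E\setminus\partial E$.

Conditioning reduces entropy, so (2) gives, for $j\in I$ and $j'\neq j$,
$$D_I\ge D_{I\setminus\{j\}}-o(n)\ge-o(n),\qquad a_{jj'}\ge H_{j'}-o(n)\ge\mathbb E[h_{j'}\mid E]-o(n). \tag{3}$$

The next claim finds a piece on which the gap stays small as parts of it are covered and removed.

▷ **Claim 10.** *There are a solid class $G$ and a set $G'\subseteq G$ such that:*

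1. *$\pi(G')\ge1/\mathrm{polylog}(n)$, $\;D_{[L]}\le\mathrm{DTC}(X)+\zeta n$ and $2^{H_{[L]}}\le2^{o(n)}|W|$.*
2. *If $\pi(\partial F)=O(n^{-1/2}\log n)$ and $E=G'\setminus F$ has mass at least $n^{-1/8}$, then $E$ is solid and $\mathbb E[\Gamma\mid E]\le\eta_1n+o(n)$.*

*Proof.* Weight the classes by mass. The average of $D_{[L]}$ is at most $\mathrm{DTC}(X)+o(n)$, because the entropy of block $j$ given all other blocks is at least $\sum_{i\in B_j}H(X_i\mid X_{-i})$. Also, $\mathbb E\Gamma=\mathrm{gap}(X)+o(n)$.

For a suitable polylogarithm, the classes with $\pi(G)\ge1/\mathrm{polylog}(n)$ and $\pi(W\mid G)\ge1/2$ carry mass $1-o(1)$. They are solid, and one of them satisfies
$$D_{[L]}+\mathbb E[\Gamma\mid G]/\sqrt\eta\le\mathrm{DTC}(X)+\sqrt\eta\,n+o(n).$$
By (3), both terms on the left are at least $-o(n)$. Hence $D_{[L]}\le\mathrm{DTC}(X)+\zeta n$ and $\mathbb E[\Gamma\mid G]\le2\sqrt\eta\,n=\eta_1n/2$. Each point of $G$ has mass at most $2^{-H_{[L]}+w}$, which gives the bound involving $|W|$.

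Let $E^*\subseteq G$ maximize
$$\Psi(E)=\sum_{x\in E}\pi(x)\big(\Gamma(x)-\eta_1n\big)-n^{5/4}\pi(\partial E),$$
and put $G'=G\setminus E^*$. Since $\Psi(E^*)\ge\Psi(\emptyset)=0$, we have $\pi(\partial E^*)=O(n^{-1/4})$. Thus $G'$ is solid or has mass below $n^{-1/8}$. In either case $\sum_{G'}\pi\Gamma\ge-o(n)\pi(G)$. It follows that
$$\eta_1n\,\pi(E^*)\le\sum_{E^*}\pi\Gamma\le(\eta_1/2+o(1))\,n\,\pi(G),$$
and so $\pi(G')\ge\pi(G)/3$.

In part 2, $E$ is solid because $\partial E\subseteq\partial E^*\cup\partial G\cup\partial F$. The boundary of $E^*\cup E=E^*\cup(G\setminus F)$ lies in the same union. The inequality $\Psi(E^*\cup E)\le\Psi(E^*)$ therefore gives
$$\sum_E\pi\,(\Gamma-\eta_1n)\le n^{5/4}\big(\pi(\partial G)+\pi(\partial F)\big)=O(n^{3/4}\log n).$$
Divide by $\pi(E)\ge n^{-1/8}$. ◁

### 3.2 Adding Blocks

Fix $G$ and $G'$ from Claim 10. Given $I$ and an assignment $z$ to the blocks outside $I$, write $F(z)=\{u:(u,z)\in F\}$. Call $F$ *$I$-simple* if, for all $z$,
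$$|F(z)|\le2^{H_I+o(n)}\qquad\text{and}\qquad K(F(z))\le2^{D_I+\zeta n+o(n)} .$$
A union of $\log n$ such sets is $I$-simple. So is a Hamming neighborhood of radius at most $\sqrt n$ of such a set, since a ball of that radius has $2^{o(n)}$ points.

▷ **Claim 11.** *For every $I\subseteq[L]$ there is an $I$-simple set $F_I$ with $\pi(G'\setminus F_I)\le\varepsilon_{|I|}$, where $\varepsilon_t=n^{-1/8}(\log n)^t$.*

*Proof.* We use induction on $|I|$. If $|I|\le\zeta L/2$, take $F_I=G'$. Every element of $G'(z)$ has conditional probability at least $2^{-H_I-2w}$ given $z$, which bounds $|G'(z)|$. The truth table of $G'(z)$ has at most $2^{\zeta n}$ entries.

Now let $|I|>\zeta L/2$. Throughout, $z$ assigns the blocks outside $I$. Carry out the first two stages below for every $j\in I$, writing $J=I\setminus\{j\}$.

**Merging.** For each $z$, draw $N=\lceil n^22^{D_I-D_J+4w}\rceil$ independent values $v$ of block $j$ from $\pi(\cdot\mid z)$. Let $U_j(z)$ be the union of the corresponding sets $F_J(v,z)$. Since $D_I-D_J=H_I-H_J-H_j$,
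$$|U_j(z)|\le2^{H_I-H_j+o(n)},\qquad K(U_j(z))\le2^{D_I+\zeta n+o(n)}. \tag{4}$$

If $(u,v,z)\in G$, then $\pi(v\mid z)\ge2^{-(H_I-H_J)-2w}$ and $\pi(v\mid u,z)\le2^{-H_j+2w}$. Hence one sample puts $u$ in $U_j(z)$ with probability at least
$$2^{-(D_I-D_J)-4w}\,\pi(F_J\cap G'\mid u,z).$$
The points of $F_J\cap G'$ for which the last factor is below $1/n$ have mass at most $1/n$. For any other point of $F_J\cap G'$, all $N$ samples fail with probability at most $e^{-n}$. We can therefore fix the samples so that $x[J]\in U_j(z)$ for all $x\in G'$ outside a set of mass $\varepsilon_{|J|}+2/n$.

**Predicting.** For $j'\in J$ and an assignment $y$ to the blocks in $J\setminus\{j'\}$, let $N_{j'}(y,z)$ count the extensions of $y$ in $U_j(z)$. By (4), at most $2^{H_I-H_{\{j,j'\}}+o(n)-\ell}$ assignments $y$ have $N_{j'}(y,z)>2^{a_{jj'}+\ell}$. If $(y,z)$ extends to a point of $G$, then $\pi(y\mid z)\le2^{-H_I+H_{\{j,j'\}}+2w}$. Thus, for a suitable $0\le\ell=o(n)$, all points of $G$ outside a set of mass $1/n$ satisfy $N_{j'}\le2^{a_{jj'}+\ell}$ for every $j'\in J$.

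Define a predictor $q^z$ on the blocks in $I$ as follows. For $i\in B_{j'}$ with $j'\in J$, take a uniform element of $U_j(z)$. Use the conditional law of its coordinate $i$, given the blocks in $J\setminus\{j'\}$ and the earlier coordinates of $B_{j'}$. Use a fair coin when this law is undefined, and for $i\in B_j$.

When $x[J]\in U_j(z)$, the chain rule shows that the loss at $x[I]$ is exactly $|B_j|+\sum_{j'\in J}\log N_{j'}$. Put
$$a=\Big\lceil|B_j|+\sum_{j'\in J}(a_{jj'}+\ell)\Big\rceil .$$
Let $\Omega_z$ consist of the assignments to the blocks in $I$ whose restriction to $J$ is in $U_j(z)$ and whose loss is at most $a$. By (3) and (4),
$$|\Omega_z|2^{-a}\le2^{D_I+o(n)},\qquad K(\Omega_z,q^z)\le2^{D_I+\zeta n+o(n)}. \tag{5}$$
We have also shown that
$$\pi\{x\in G':x[I]\notin\Omega_z\}\le\varepsilon_{|J|}+3/n=o(\varepsilon_{|I|}). \tag{6}$$

**Sharpening.** Suppose that $\pi(\partial F)=O(n^{-1/2}\log n)$ and that $E=G'\setminus F$ has mass greater than $\varepsilon_{|I|}$. We find an $I$-simple set that covers half the mass of $E$.

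By Claim 10(2), $E$ is solid and $\mathbb E[\Gamma\mid E]\le\eta_1n+o(n)$. By (3), every summand in this expectation is at least $-o(n)$. Since $|I|>\zeta L/2$, some $j\in I$ satisfies
$$\sum_{j'\in J}\big(a_{jj'}-\mathbb E[h_{j'}\mid E]\big)\le\gamma n/10+o(n).$$
Use the objects built for this $j$. Draw $z$ according to $X^E$, and let $\sigma_z$ be the law of $X^E[I]$ given $z$. From (2) and $|B_j|\le\gamma n/10$ we get
$$\mathbb E_z\,\mathcal E(\sigma_z)\ge a-\gamma n/5-o(n).$$

By (6), $\mathbb E_z\,\sigma_z(\Omega_z^c)=o(1)$. Lemma 9(1), with $\xi\to0$ slowly, now gives $\mathbb E_z(\mathcal E(\sigma_z)-a)_+=o(n)$. By Markov's inequality, with probability at least $4/5-o(1)$ over $z$,
$$\mathcal E(\sigma_z)\ge a-\gamma n\qquad\text{and}\qquad\sigma_z(\Omega_z)\ge1-\gamma .$$

On its support, $\sigma_z(u)\ge\pi(u\mid z)\ge2^{-H_I-2w}$. Apply Lemma 9(2) with $b=\lceil H_I+2w\rceil$ for these $z$, and take the empty set for the other $z$. By (5), the resulting slices form an $I$-simple set. It covers a fraction at least $\frac34(\frac45-o(1))>\frac12$ of the mass of $E$.

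**Repeating.** The distance shells around this new set are disjoint. Hence one of its neighborhoods of radius at most $\sqrt n$ has boundary mass $O(n^{-1/2})$. Start from $F=\emptyset$, and keep adding such neighborhoods to $F$ until $\pi(G'\setminus F)\le\varepsilon_{|I|}$. This takes at most $\log n$ rounds, so the assumed bound on $\pi(\partial F)$ holds throughout. The final $F$ is $I$-simple. ◁

**Proof of Theorem 8.** Take $C=F_{[L]}$. Its mass is at least $\pi(G')-\varepsilon_L\ge1/n$. The bounds on $|C|$ and $K(C)$ follow from Claim 10(1). ◀

## 4 Step 2: Containers for Noisy Functions

We apply Theorem 8 to a noisy copy of a random point of a set $A$. Two lemmas supply what is needed. The first bounds the dual total correlation when $A$ is large. The second finds a noise level at which the gap is small.

▶ **Lemma 12** (Large Sets). *Let $X$ be uniform on $A\subseteq\{0,1\}^n$, and let $Y$ be a $b$-noisy copy of $X$. If $\mu(A)>2^{-\Lambda_b(\kappa)n}$, then $\mathrm{DTC}(Y)\le\kappa n$.*

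**Proof.** Let $m_i=|\mathbb E[(-1)^{X_i}\mid Y_{-i}]|$. Expanding $H(X_i,Y_i\mid Y_{-i})$ in two ways gives
$$H(Y_i\mid X_i)-H(X_i\mid Y)=H(Y_i\mid Y_{-i})-H(X_i\mid Y_{-i})=\mathbb E\,\Lambda_b(\Phi(bm_i)).$$
By subadditivity of entropy and convexity of $\Lambda_b$,
$$\log\frac1{\mu(A)}\ge H(Y)-H(X)=H(Y\mid X)-H(X\mid Y)\ge\sum_i\mathbb E\,\Lambda_b(\Phi(bm_i))\ge n\Lambda_b\Big(1-\frac{\mathcal E(Y)}n\Big).$$
Since $\Lambda_b$ is increasing, $\mathrm{DTC}(Y)\le n-\mathcal E(Y)\le\kappa n$. ◀

▶ **Lemma 13** (A Stable Noise Level). *Fix rationals $0<\beta<\beta'<1$ and $\eta>0$. For every sufficiently large fixed $L$, all large $n$, and every random $X\in\{0,1\}^n$, there is $b\in[\beta,\beta']$ such that a $b$-noisy copy of $X$ satisfies (a) and (b) of Theorem 8, with $\lambda=\log\frac{1+\beta'}{1-\beta'}$. The number $b$ belongs to a fixed finite set of rationals.*

**Proof.** Condition (a) holds for a noisy copy of each fixed point, and hence for mixtures.

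Let $S=\lfloor(1-\beta/\beta')L/2\rfloor$ and $b_t=\beta'(1-2/L)^t$ for $0\le t\le S$. These numbers lie in $[\beta,\beta']$. Let $Y^t$ be a $b_t$-noisy copy of $X$. Since $0\le\mathcal E\le n$, some $t<S$ has $\mathcal E(Y^{t+1})-\mathcal E(Y^t)\le n/S$. Put $b=b_t$, $Y=Y^t$ and $Y'=Y^{t+1}$. We can obtain $Y'$ by erasing each coordinate of $Y$ with probability $2/L$ and filling the erasures with fair bits.

Assign the coordinates to blocks independently and uniformly. In Definition 7, bound the entropy of a block by the sum of the entropies of its coordinates. Given $i\in B_{j'}$, each other coordinate lies in $B_j\cup B_{j'}$ independently with probability $2/L$. By data processing, the expected entropy of $Y_i$ given the remaining coordinates is at most
$$H(Y_i\mid Y'_{-i})\le H(Y'_i\mid Y'_{-i}).$$
The expected gap is therefore at most $\mathcal E(Y')-\mathcal E(Y)\le n/S$. With probability at least $1/2-o(1)$, the gap is at most $2n/S$ and every block has size at most $2n/L$. Take $L$ large enough that $2/S\le\eta$. ◀

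**Proof of Theorem 6.** By continuity, choose rationals $\alpha<\beta<\beta'<1$ and $0<\kappa'<\kappa$ such that $\Lambda_b(\kappa')>\Lambda_\alpha(\kappa)-\varepsilon$ for every $b\in[\beta,\beta']$. Put $\zeta=(\kappa-\kappa')/5$.

*Removing the low-degree part.* Let $f_1=T_{\alpha/\beta}f$, so that $T_\alpha f=T_\beta f_1$. Fix $0<\theta<1/2$ with $h(\theta)<\kappa/2$. Keep the Fourier coefficients of $f_1$ of degree at most $\theta n$, round them to multiples of $2^{-2n}$, and clip the resulting function to $[0,1]$. This gives $f_2$ with
$$K(f_2)\le2^{\kappa n/2},\qquad\|f_1-f_2\|_{L^2(\mu)}\le(\alpha/\beta)^{\theta n}+2^{-n}.$$
Thus $W_0=\{f_1>f_2+\varepsilon/2\}$ has measure $2^{-\Omega(n)}$. Outside the set $A_0=\{T_\beta\mathbf 1_{W_0}>\varepsilon/2\}$, we have $T_\alpha f\le T_\beta f_2+\varepsilon$.

*Covering part of a large subset of $A_0$.* Suppose $A\subseteq A_0$ has measure greater than $2^{-(\Lambda_\alpha(\kappa)-\varepsilon)n}$. Let $X$ be uniform on $A$. Take $\eta$ and $L_0$ from Theorem 8, and choose $b$ by Lemma 13 with $L\ge L_0$. Let $\pi$ be the law of a $b$-noisy copy of $X$. Lemma 12 gives $\mathrm{DTC}(\pi)\le\kappa'n$.

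The set $W_1=\{T_{\beta/b}\mathbf 1_{W_0}\ge\varepsilon/4\}$ has measure $2^{-\Omega(n)}$, and $T_b\mathbf 1_{W_1}\ge\varepsilon/4$ on $A_0$. Let $W$ be its Hamming neighborhood of radius $n^{2/3}$. Then $\mu(W)\le2^{-\Omega(n)}$. McDiarmid's inequality, applied to a noisy copy of each $x\in A$, gives $\pi(W)\ge1-1/n$.

Theorem 8 now provides $C$ with $\pi(C)\ge1/n$ and $\mu(C)\le2^{-\Omega(n)}$. The set $C'=\{T_b\mathbf 1_C\ge1/(2n)\}$ contains at least a $1/(2n)$ fraction of $A$, and
$$\mu(C')\le2n\,\mu(C)\le2^{-\Omega(n)},\qquad K(C')\le2^{(\kappa-\zeta)n}.$$

*Building the container.* Start with $A=A_0$ and remove such sets until the remainder has measure at most $2^{-(\Lambda_\alpha(\kappa)-\varepsilon)n}$. At most $2n^2$ removals are needed. Let $C^*$ be the union of the sets used, so that $\mu(C^*)=o(1)$. Then $g=\max(T_\beta f_2,\mathbf 1_{C^*})$ has all three required properties. ◀

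## 5 Step 3: Counting Memory States

The lower bound now follows from two union bounds, one over containers and one over memory states.

**Proof of the lower bound in Theorem 4.** Let $X^1,\dots,X^k$ be the patterns, and let $M$ be the state. Let $f_m(y)$ be the probability of accepting $y$ in state $m$. By averaging, fix the shared random string so that
$$\mathbb E\Big[\frac1k\sum_iT_\alpha f_M(X^i)-\mathbb E_\mu f_M\Big]\ge1-2\delta. \tag{7}$$
Fix $0<\kappa'<\kappa$ and $0<\varepsilon<\Lambda_\alpha(\kappa')$, and put $B=(\Lambda_\alpha(\kappa')-\varepsilon)n$. For every state $m$, Theorem 6 with parameter $\kappa'$ gives a function $g_m$ and a set $R_m$ such that
$$T_\alpha f_m\le g_m+\varepsilon+\mathbf 1_{R_m},\qquad\mathbb E_\mu g_m\le\mathbb E_\mu f_m+\varepsilon,\qquad\mu(R_m)\le2^{-B}.$$

There are at most $2^{2^{\kappa'n}}=2^{o(k)}$ distinct functions $g_m$. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy $\frac1k\sum_ig_m(X^i)\le\mathbb E_\mu g_m+\varepsilon$.

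Put $\theta=(s+2k)/(kB)$. The probability that some $R_m$ contains at least $\theta k$ of the patterns is at most $2^s\,2^k\,2^{-\theta kB}=2^{-k}$.

Substituting into (7) gives $1-2\delta\le3\varepsilon+\theta+o(1)$, and so $s\ge(1-2\delta-3\varepsilon-o(1))kB$. Let $\varepsilon\to0$ and $\kappa'\to\kappa$. ◀

**Proof of Theorem 3(1).** Choose $\alpha$ slightly larger than $1-1/c$, and then $p$ with $(1-\alpha)/2<p<1/(2c)$. Fix $0<\kappa<1-h(cp)$, so that $\kappa<\Phi(\alpha)$. Set $n=\lceil(\log k)/\kappa\rceil$ and $r=\lfloor pn\rfloor$.

With probability $1-o(1)$, an $\alpha$-noisy copy is within distance $r$ of its source. A uniform query is within distance $cr$ of some pattern with probability at most $k2^{-(1-h(cp))n}=o(1)$. The detector therefore has error $\delta+o(1)$ on random patterns. By Theorem 4 and (1),
$$s\ge(1-2\delta-o(1))(\alpha^{-2}-1)\,k\log k .$$
Finally, $\alpha^{-2}-1\to\rho(c)$ as $\alpha\to1-1/c$. ◀

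## 6 Matching Detectors

Both detectors store an unordered set of at most $k$ codewords. If there are $U\ge k$ possible codewords, this takes at most $k\log(eU/k)+1$ bits.

**Proof of the upper bound in Theorem 4.** Choose $m<1$ and $\varepsilon>0$ with $\alpha m>2\varepsilon$ and $\Phi(\alpha m-2\varepsilon)>\kappa$. The greedy algorithm covers the cube by $2^{\Phi(m)n+o(n)}$ balls of radius $(1-m)n/2$. Store the center of one ball containing each pattern, using $(\Phi(m)-\kappa+o(1))kn$ bits in total.

Accept a query if it is within distance $((1-\alpha m)/2+\varepsilon)n$ of a stored center. A noisy copy is accepted with probability $1-o(1)$. A uniform query is accepted with probability at most $k2^{-\Phi(\alpha m-2\varepsilon)n}=o(1)$. Now let $\Phi(\alpha m)$ decrease to $\kappa$. ◀

The rest of this section proves Theorem 3(2) and Corollary 5. For worst-case patterns, a codeword describes a sequence of tests. Each test is recentered using sample queries that passed the earlier ones.

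### 6.1 Detector Description

**Random Projection.** We use random parities, as in [17]. Let $d=\lceil\log^2k\rceil$. Choose $d$ subsets of $[n]$, including each coordinate independently with probability $(1-e^{-\theta/r})/2$. Map each input to its vector of parities in $\mathcal U=\{\pm d^{-1/2}\}^d$. Inputs at Hamming distance $t$ have expected squared distance $2(1-e^{-\theta t/r})$.

Fix $1<c'<c$ and take $\theta>0$ small. By Hoeffding's inequality, there is a constant $u>0$ with the following property. For a given query, with probability $1-k^{-\omega(1)}$, all patterns within distance $r$ end up at squared distance at most $u$ from it, and all patterns at distance at least $cr$ end up at squared distance at least $c'u$. Call such pairs *near* and *far*. From now on the patterns form a set $S\subseteq\mathcal U$.

Choose $\varepsilon>0$ small in terms of $c'$ and $u$, and put
$$\tau=(1-\varepsilon)\Big(\frac{(c'-1)u-3\varepsilon}{c'u+2\varepsilon}\Big)^2,\qquad\tau_0=\frac{(c'-1)^2u^2}{32}.$$

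**A Single Test.** A test for $x\in\mathcal U$ has a center $o$ in the unit ball and a size $N=k^{\Theta(1)}$. It uses $N$ shared standard Gaussian vectors in $\mathbb R^d$. Let $a=\|x-o\|$. Choose the vector $v$ that maximizes $M=\langle v,x-o\rangle/a$, and set $\lambda=a/M$. If $a=0$ or $M<1$, set $\lambda=0$.

Record the index of $v$, together with $a^2$ and $\lambda$ rounded to within $1/d$. This takes $\log N+O(\log\log k)$ bits. A query $y$ *passes* if, with the rounded values,
$$\|y-o\|^2+a^2-2\lambda\langle v,y-o\rangle\le u+2\varepsilon .$$

▶ **Lemma 14** (One Test). *Fix $x,y\in\mathcal U$ and $o$.*

1. *If $x$ and $y$ are near, then $y$ passes with probability $1-k^{-\Omega(1)}$.*
2. *If they are far and $\langle x-o,y-o\rangle\le\varepsilon$, then $y$ passes with probability at most $N^{-\tau}+k^{-\omega(1)}$.*
3. *If they are far and $o=0$, then $y$ passes with probability at most $N^{-\tau_0}+k^{-\omega(1)}$.*

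**Proof.** The case $a=0$ is immediate. Otherwise, except with probability $k^{-\omega(1)}$, we have $M\ge\sqrt{2(1-\varepsilon)\ln N}$ and $\|v\|\le2\sqrt d$. Rounding then changes the left side of the test by at most $\varepsilon$.

Put $\Delta=\|x-y\|^2$ and $b=\|y-o\|$. Before rounding, the left side equals $\Delta-Z$, where $Z=2\lambda\langle v^\perp,y-o\rangle$ and $v^\perp$ is the component of $v$ orthogonal to $x-o$. Given $M$, the variable $Z$ is a centered Gaussian with standard deviation at most $2ab/M$. For $M$ as above, each of its tails beyond $t$ has probability at most $N^{-(1-\varepsilon)t^2/(2ab)^2}$.

A near query fails only if $Z<-\varepsilon$, and $2ab\le8$. A far query passes only if $Z\ge\Delta-u-3\varepsilon$. In case 2 we have $2ab\le a^2+b^2\le\Delta+2\varepsilon$, and the ratio $(\Delta-u-3\varepsilon)/(\Delta+2\varepsilon)$ is smallest at $\Delta=c'u$. In case 3 we have $2ab=2$. ◀

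**Codewords.** Let $T=\lceil\varepsilon^{-3}\rceil$ and $N=\lceil k^{1/(\tau T)}\rceil$. For each pair of integers $1\le t\le T$ and $0\le j\le4/\varepsilon^2$, the memory holds a list of $\lceil k^{1-\varepsilon/2}\rceil$ points of $\mathcal U$. The lists are common to all patterns and occupy $o(k)$ bits. We choose them in Section 6.2.

To encode $x$, start with $o=0$. A *survivor* is a point that passes all tests recorded so far for $x$. For each level $t=1,\dots,T$, do the following.

1. Let $j$ be the total number of moves made so far. Search the first $N^2$ survivors in list $(t,j)$, or all of them if there are fewer, for a point $y$ with $\langle x-o,y-o\rangle>\varepsilon$.
2. If one is found, record its rank among these survivors, move $o$ to $o+\frac\varepsilon4(y-o)$, and return to step 1.
3. Otherwise, record a test of size $N$ with center $o$, and go to the next level.

Finish with a test of size $\lceil k^{2\varepsilon/\tau_0}\rceil$ and center $0$. The $T+1$ tests use independent Gaussian vectors. The decoder can reconstruct every test from the codeword, the lists and the shared randomness. It accepts a query that passes all tests of some stored codeword.

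### 6.2 Correctness

**Proof of Theorem 3(2).** *Memory.* A move keeps $o$ in the unit ball and decreases $\|x-o\|^2$ by at least $\varepsilon^2/4$. Each pattern therefore makes at most $4/\varepsilon^2$ moves over all levels together. A codeword has length at most
$$\Big(\frac{1+8\varepsilon}{\tau}+\frac{2\varepsilon}{\tau_0}+o(1)\Big)\log k .$$
As $\varepsilon\to0$ and then $c'\to c$, the coefficient tends to $c^2/(c-1)^2=1+\rho(c)$. Storing the codewords without their order gives the claimed memory.

*Near queries.* For any fixed lists, the center of a test is independent of that test's Gaussian vectors. By Lemma 14(1), a query near $x$ passes the codeword of $x$ with probability $1-k^{-\Omega(1)}$.

*Far queries.* Let $\mathcal Q$ be the set of points of $\mathcal U$ that are far from all but at most one pattern. A *false match* occurs when a query passes the codeword of a pattern far from it.

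First fix a distribution $Q$ on $\mathcal Q$, and fill the lists with independent samples from $Q$. For a pattern $x$, let $\nu_x$ be the $Q$-mass of the points that are not far from $x$. Then $\sum_x\nu_x\le1$. Let $m_t$ be the $Q$-mass of the survivors for $x$ after level $t$, with $m_0=1$.

Each search for $x$ uses a fresh list. Suppose that, during level $t$, the survivors with $\langle x-o,y-o\rangle>\varepsilon$ have mass at least $m_{t-1}/N+k^{-1+\varepsilon}$. The search then misses them with probability at most
$$(1-1/N)^{N^2}+(1-k^{-1+\varepsilon})^{k^{1-\varepsilon/2}}=k^{-\omega(1)} .$$
Lemma 14(2) consequently gives
$$\mathbb Em_t\le2N^{-\tau}\,\mathbb Em_{t-1}+2k^{-1+\varepsilon}+\nu_x .$$
Thus $\mathbb Em_T=O(k^{-1+\varepsilon}+\nu_x)$, and the sum over all patterns is $O(k^\varepsilon)$. By Lemma 14(3), a far survivor passes the final test with probability $O(k^{-2\varepsilon})$. A query drawn from $Q$ therefore has a false match with probability $O(k^{-\varepsilon})$.

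It follows that for every $Q$, some fixed choice of lists achieves this bound. There are finitely many choices of lists and finitely many queries. By the minimax theorem, one distribution over lists, depending only on $S$, achieves the bound for *every* query in $\mathcal Q$. The encoder draws its lists from this distribution. ◀

**Proof of Corollary 5.**

1. Name each pattern by the rank of its codeword in the stored set. With probability $1-k^{-\Omega(1)}$, the query passes the codeword of $x$ and has no false match. It then passes exactly one stored codeword, and that codeword belongs only to $x$.
2. Let $k'=\lceil k/\log^3k\rceil$. Keep the projections of the newest patterns in a buffer of capacity $k'$. The buffer occupies $o(k)$ bits and is queried directly. When it fills, replace it by a detector for those $k'$ patterns, and keep the $\lceil k/k'\rceil$ most recent detectors. The memory represents the last $k$ patterns and none older than the last $k+2k'$. Add the sizes of these detectors and take a union bound over them.
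3. Treat the weights as shared randomness. In the first round of the query, the firing state of the non-input neurons does not depend on the query. Together with the query, it determines the distribution of all later activity. A network with $s$ non-input neurons is thus an $s$-bit detector, and Theorem 3(1) applies. ◀

## A Additional Proofs: The Sharpening Lemma

We prove Lemma 9. Norms and inner products in this appendix use counting measure.

**Bounding the Loss.** Replace each $q_i$ by $(1-2\xi)q_i+\xi$, and let $\ell$ be the new loss. Then $\ell\le a+4\xi n$ on $\Omega$, and $0\le\ell\le n\log(1/\xi)$ everywhere. For any distribution $\nu$ on $\{0,1\}^m$, with single-coordinate conditional laws $\nu_i$,
$$\mathbb E_\nu\ell-\mathcal E(\nu)=\sum_i\mathbb E_\nu\,\mathrm{KL}(\nu_i\|q_i)\ge0. \tag{8}$$
This proves part 1. For part 2, let $\xi$ be a small rational depending only on $\zeta$, and set $\gamma=\xi^2$.

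**An Energy Operator.** Let $P_i$ be the orthogonal projection that acts on each cube edge in direction $i$ by projecting onto the vector $\big(\sqrt{q_i(0\mid x_{-i})},\sqrt{q_i(1\mid x_{-i})}\big)$. Put $\mathcal H=\sum_i(\mathrm{Id}-P_i)$. Then $0\preceq\mathcal H\preceq n\,\mathrm{Id}$, and the off-diagonal entries of $\mathcal H$ are nonpositive.

Write $\beta_i=\sum_{t\in\{0,1\}}\sqrt{\nu_i(t)q_i(t)}$, a function of $x_{-i}$. The *energy* of $\nu$ is
$$\mathrm{En}(\nu)=\langle\sqrt\nu,\mathcal H\sqrt\nu\rangle=\sum_i\mathbb E_\nu(1-\beta_i^2).$$

Jensen's inequality gives $1-\beta_i^2\le-\log\beta_i^2\le\mathrm{KL}(\nu_i\|q_i)$. In the other direction, $\delta_i=|\nu_i(1)-q_i(1)|$ is at most $\sqrt{1-\beta_i^2}$, and
$$\mathrm{KL}(\nu_i\|q_i)\le\delta_i\log(1/\xi)+h(\delta_i)\le(2+\log(1/\xi))\sqrt{\delta_i}.$$
By (8) and Hölder's inequality,
$$\mathrm{En}(\nu)\le\mathbb E_\nu\ell-\mathcal E(\nu)\le(2+\log(1/\xi))\,n^{3/4}\,\mathrm{En}(\nu)^{1/4}. \tag{9}$$

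Let $\Omega'=\{x\in\Omega:\ell(x)\ge a-\sqrt\xi\,n\}$, and let $\mathcal H'$ be the principal submatrix of $\mathcal H$ on $\Omega'$. Let $V$ be the span of the eigenvectors of $\mathcal H'$ with eigenvalue at most $\xi^{1/3}n$, extended by zero outside $\Omega'$. This space does not depend on $\sigma$.

▷ **Claim 15.** *For small $\xi$, the vector $\sqrt\sigma$ is within distance $1/10$ of $V$.*

*Proof.* The hypotheses give $\mathbb E_\sigma[\ell\mathbf 1_{\Omega^c}]\le\xi n$ and
$$a-\xi^2n\le\mathcal E(\sigma)\le\mathbb E_\sigma\ell\le a+5\xi n .$$
By (9), $\mathrm{En}(\sigma)\le6\xi n$. The nonnegative function $(a+4\xi n-\ell)\mathbf 1_\Omega$ has $\sigma$-mean at most $6\xi n$. Markov's inequality therefore gives $\sigma(\Omega')\ge1-7\sqrt\xi$.

The vector $\psi=\sqrt\sigma\,\mathbf 1_{\Omega'}$ satisfies $\|\psi-\sqrt\sigma\|^2\le7\sqrt\xi$ and
$$\langle\psi,\mathcal H\psi\rangle\le2\,\mathrm{En}(\sigma)+2n\|\psi-\sqrt\sigma\|^2\le26\sqrt\xi\,n .$$
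Its squared distance from $V$ is thus at most $26\xi^{1/6}$. ◁

▷ **Claim 16.** *For small $\xi$, $\dim V\le(1+|\Omega|2^{-a})2^{\zeta n/2}$.*

*Proof.* Let $t=\xi^{-1/4}$, $A=e^{-t\mathcal H'}$ and $Z=\operatorname{Tr}A^2$. Then $\dim V\le Ze^{2\xi^{1/12}n}$, so we may assume $Z\ge1$.

The matrix $A$ is symmetric, has nonnegative entries, and has operator norm at most 1. Let $(U,U')$ have law $p(x,y)=A(x,y)^2/Z$ on $\Omega'\times\Omega'$, and write $p(x)$ for the common marginal. Jensen's inequality gives
$$1\ge\sum_{x,y}A(x,y)\sqrt{p(x)p(y)}=\sqrt Z\;\mathbb E\sqrt{\frac{p(U)p(U')}{p(U,U')}}\ge\sqrt Z\;2^{-I(U;U')/2}.$$
Hence $Z\le2^{I(U;U')}$.

Let $\nu^x$ be the law of $U'$ given $U=x$. Then $\sqrt{\nu^x}$ is row $x$ of $A$, normalized. The mean energy of $\nu^U$ is therefore $\bar E=\operatorname{Tr}(\mathcal H'A^2)/Z$.

The eigenvalues of $A^2/Z$ form a probability distribution on at most $2^n$ points. Its entropy in nats is $2t\bar E+\ln Z$. Since $Z\ge1$, it follows that $\bar E\le\xi^{1/4}n$. Each $\nu^x$ is supported on $\Omega'$, so (9) and concavity give
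$$H(U'\mid U)\ge\mathbb E\,\mathcal E(\nu^U)\ge a-\sqrt\xi\,n-(2+\log(1/\xi))\,\xi^{1/16}n .$$
Together with $H(U')\le\log|\Omega|$, this proves the claim for sufficiently small $\xi$. ◁

**Describing the Set.** The entries of $\mathcal H'$ are algebraic, so an orthonormal basis of $V$ is computable from $\Omega$, $q$, $a$, $n$ and $\xi$. Project $\sqrt\sigma$ onto $V$, and round its coefficients in this basis toward zero to multiples of $2^{-n}$. The resulting vector $\phi$ is specified by $O(n\dim V)$ further bits. It satisfies $\|\phi\|\le1$ and $\|\phi-\sqrt\sigma\|\le1/5$.

Take $C=\{x:\phi(x)^2\ge2^{-b-2}\}$. Then $|C|\le2^{b+2}$. If $x\notin C$ and $\sigma(x)>0$, then $|\phi(x)|<\sqrt{\sigma(x)}/2$. Therefore
$$\sigma(C^c)\le4\|\phi-\sqrt\sigma\|^2<1/4 .$$
Claim 16 gives the stated bound on $K(C)$. ◀
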